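\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\lb}{\bar{\lambda}}

\title{A Short Proof of Invariance for the\\ Noisy Bouncy Particle Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, complete proof of the theorem of Pakman, Gilboa, Carlson and Paninski that the Bouncy Particle Sampler (BPS) keeps its target distribution when every gradient evaluation carries fresh zero-mean noise. An induction on the number of bounces shows that a sampler started from the target never gives a set more mass than the target does. Equality follows whenever the sampler is defined for all times, and we show that this is so if the mean norm of the noisy gradient is locally integrable. The proof uses no generator, no time discretization and no reversal of paths.
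\end{abstract}

\section{Introduction}
Bayesian inference on large datasets relies increasingly on samplers that see only a mini-batch of the data at each step. In methods built on discretized diffusions, such as that of \citet{welling2011}, the resulting gradient noise generally changes the stationary distribution at a fixed step size. The Bouncy Particle Sampler (BPS) \citep{peters2012,bouchard2018} behaves differently. By Theorem~1 of \citet{pakman2017}, its target remains invariant under zero-mean gradient noise that is independent from one evaluation to the next.

The algebra behind this fact is brief, but turning it into a proof has taken more work. The original argument is a sketch to first order in a time step. Rigorous treatments of BPS-like processes typically either (i) justify an infinitesimal calculation by analyzing the domain of the generator \citep{durmus2021,holderrieth2021,chevallier2024}, or (ii) compute the law of a whole trajectory and match it with that of its time reversal \citep{chen2026,yuan2026}.

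This paper starts from the observation that an inequality suffices, because a probability distribution that lies below another one is equal to it. The inequality can be proved one bounce at a time, as is classically done for Markov chains on countable spaces (see \citealp{kelly1983}). Our main contribution is the resulting proof, which consists of one reflection, one translation and an induction. All its integrands are non-negative, so it needs no estimates. It applies to any differentiable potential and any fresh zero-mean noise for which the sampler is defined for all times. The same inequality also gives a simple criterion for this last property.

Section~\ref{sampler} defines the sampler, Section~\ref{results} states the results and applies them to mini-batches, and Section~\ref{related} compares our argument with earlier ones. The proof itself is in Supp.\ Material~\ref{proof}.

\section{The Sampler with Noisy Gradients}
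\label{sampler}
Let $p(\w)\propto e^{-U(\w)}$ be a probability density on $\mathbb{R}^D$, and let $d\vv$ be the uniform distribution on the unit sphere $S^{D-1}$. The state is $\z=(\w,\vv)$, and the target is
\[
\pi(d\z)=p(\w)\,d\w\,d\vv \,.
\]
A gradient evaluation at $\w$ returns $\g=\nabla U(\w)+\mathbf{n}_{\w}$, whose law $q(d\g|\w)$ depends measurably on $\w$. We write $E_{\w}$ for the expectation under this law. As in \citet{pakman2017}, the noise is drawn independently at each evaluation and has zero mean, that is,
\begin{equation}
E_{\w}\|\g\|<\infty \,, \qquad E_{\w}[\g]=\nabla U(\w)\,.
\label{mean}
\end{equation}

The particle alternates straight \emph{flights} with instantaneous \emph{events}. From $(\w,\vv)$ it moves along $\w+s\vv$, and bounces are generated by thinning. Each point $(s,u)$ of a unit-rate Poisson process on $(0,\infty)^2$ receives its own gradient $\g\sim q(\cdot|\w+s\vv)$, and is accepted if $u<[\vv\cdot\g]_+$, where $[x]_+=\max(x,0)$. If an upper bound on $[\vv\cdot\g]_+$ is known, only the points below it need be examined, which gives the usual algorithm. By the independence of the noise and the marking theorem \citep{kingman1993}, the accepted pairs $(s,\g)$ form a Poisson process of intensity $[\vv\cdot\g]_+\,q(d\g|\w+s\vv)\,ds$. A bounce replaces $\vv$ by
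\[
R_{\g}\vv=\vv-2\frac{(\vv\cdot\g)\,\g}{\|\g\|^2} \qquad (R_{\mathbf 0}\vv=\vv) \,,
\]
using the same $\g$ that triggered it. Refreshments, which redraw $\vv$ uniformly, arrive independently at a constant rate $\lambda_{\rm ref}\geq0$. The flight ends at the first event of either kind, and the procedure restarts with fresh randomness.

Two positive kernels describe the events and the flights. For $f\geq 0$, let
\begin{align}
Bf(\z)&=E_{\w}\big[\,[\vv\cdot\g]_+\,f(\w,R_{\g}\vv)\,\big]+\lambda_{\rm ref}\int f(\w,\vv')\,d\vv' \,,\\
F_sf(\z)&=\exp\Big(-\int_0^s\lambda(\w+r\vv,\vv)\,dr\Big)\,f(\w+s\vv,\vv)\,,
\end{align}
where $e^{-\infty}=0$ and the total event rate is
\[
\lambda(\z)=B1(\z)=E_{\w}[\vv\cdot\g]_+ +\lambda_{\rm ref}\,.
\]
A kernel $K$ acts on measures by $\int f\,d(\mu K)=\int Kf\,d\mu$. By the first-arrival law of a Poisson process, $F_s(\z,d\z')$ is the probability of flying for a time $s$ without events and arriving in $d\z'$. Likewise, $(F_sB)(\z,d\z')\,ds$ is the probability that the first event occurs in $ds$ and leaves the particle in $d\z'$.

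The state $Z_t$ is \emph{defined} if the algorithm reaches time $t$ in finitely many flights. We call the sampler \emph{non-explosive} if, started from $\pi$, it almost surely reaches every time.

\section{Invariance and Mini-Batches}
\label{results}

\subsection{Invariance}
\noindent{\bf Theorem 1:} {\it Let $U$ be continuously differentiable (or merely differentiable, or locally Lipschitz), let $\lambda_{\rm ref}\geq 0$, and let the gradient noise be independent across evaluations and satisfy~(\ref{mean}). If $Z_0\sim\pi$, then for every $t\geq0$ and every Borel set $A$,
\begin{equation}
\mu_t(A):=P(Z_t\text{ is defined and lies in }A)\leq\pi(A)\,.
\label{main}
\end{equation}
In particular, if the sampler is non-explosive, then $Z_t\sim\pi$ for all $t$.}

\medskip\noindent
The proof is in Supp.\ Material~\ref{proof}. Its idea is to sort the particles found at $\z$ by the time of their last event. If the distribution was at most $\pi$ just before that event, then the contributions of all the possible times, together with that of the particles that had no event, add up to at most $\pi$.

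This is the full statement of \citet[Theorem~1]{pakman2017}. Non-explosion is implicit there, since $Z_t\sim\pi$ presupposes that $Z_t$ exists, and it does not follow from~(\ref{mean}) alone. For example, take a Gaussian target in $D=1$, with no noise for $w\leq0$ and noise $\pm1/w$, with equal probabilities, for $w>0$. A particle crossing the origin from the left then has no first bounce. Note also that we do not assume the invariance of the noiseless BPS, which is the special case $\mathbf{n}_{\w}=0$.

\subsection{Mini-Batch Gradients}
Given a prior $p_0(\w)$ and data $x_1,\dots,x_N$, a uniformly drawn subset $I$ of $n$ indices gives the estimator
\[
\g=-\nabla\log p_0(\w)-\frac{N}{n}\sum_{i\in I}\nabla\log p(x_i|\w)\,,
\]
which satisfies~(\ref{mean}) for the posterior. If the log-prior and log-likelihoods are continuously differentiable, $\lambda$ is bounded on bounded sets. Up to time $t$ the particle stays within distance $t$ of its starting point, so its event rate is bounded and it cannot explode. Theorem~1 therefore gives exact invariance for every batch size. This concerns exactly simulated bounce times, and not the faster variant of \citet{pakman2017} in which the thinning bound may be violated.

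For rougher noise, inequality~(\ref{main}) itself yields a criterion, proved in Supp.\ Material~\ref{explosion}.

\medskip\noindent{\bf Corollary 2:} {\it In the setting of Theorem~1, suppose that $\w\mapsto E_{\w}\|\g\|$ is locally Lebesgue integrable. Then the sampler is non-explosive and leaves $\pi$ invariant.}

\section{Related Works}
\label{related}
{\bf Infinitesimal Calculations:} The noisy case was treated by a first-order expansion in \citet{pakman2017}, through the Fokker--Planck equation in \citet{fearnhead2018}, and through the generator in \citet[Proposition~3]{vanetti2017}. The two algebraic facts we use, (\ref{event}) and (\ref{difference}) below, come from this literature and from \citet{bouchard2018}. These calculations verify stationarity at the infinitesimal level. As \citet{chevallier2024} point out, such a verification is not yet a proof of invariance.

{\bf Generators and Embedded Chains:} \citet{durmus2021} close this gap for BPS with $U\in C^2$ by approximating it with smoother processes. \citet{holderrieth2021} studies cores of the generator for continuous rates, and \citet{chevallier2024} work on the domain of the strong generator, with locally bounded, integrable rates. \citet{deligiannidis2019} use instead a general correspondence between the invariant measures of the process and of its chain of events, under an integrability condition. Our proof needs none of these theories, and no continuity or integrability of the rate beyond what non-explosion entails.

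{\bf Path Reversal:} The closest elementary proofs we know are those of \citet[Appendix~A.1]{chen2026} and \citet[Appendix~C.1]{yuan2026}, given for related bouncy processes. In this approach one writes the weight of a path with any number of bounces, constructs the reversed path, checks that the reversal preserves volume, and matches the rate and survival factors of the two paths. Our identity~(\ref{survival}) is their survival identity for a single flight. The induction lets us stop there, with no reversed path, no change of variables on path space and no matching of bounces. The noise is averaged out once and never has to be carried along a trajectory. Path reversal does give an additional time-reversal symmetry, which invariance does not require.

{\bf Minimal Markov Processes:} Building a jump process by recursion on the number of jumps goes back to \citet{feller1940}. On countable spaces it is classical that a solution of the balance equations is subinvariant for this minimal process (see \citealp{kelly1983}), and we borrow the induction from that theory. For invariant densities of minimal piecewise deterministic processes, studied with semigroup methods, see \citet{biedrzycka2016}. What we add is the observation that, for the noisy BPS, the induction step reduces to the elementary inequality~(\ref{one}).

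\section{Conclusions}
The invariance of a non-explosive BPS under fresh zero-mean noise follows from the effect on the target of one event and one flight. The reflection rule enters only in the former, and the zero mean only in the latter. Proving an upper bound first removes the need for regularity of the noise, and leaves non-explosion as the only condition to check.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proof of Invariance}
\label{proof}
For $\z=(\w,\vv)$, write
\[
\z_s=(\w-s\vv,\vv)\,,\qquad \lb(\z)=\lambda(\w,-\vv)\,,\qquad a_s(\z)=\exp\Big(-\int_0^s\lb(\z_r)\,dr\Big)\,.
\]
Below, $f$ and $h$ are non-negative Borel functions, $h\pi$ is the measure with density $h$ with respect to $\pi$, and every exchange of integrals is an instance of Tonelli's theorem.

\subsection{One Event}
For fixed $\g$, the map $R_{\g}$ is an involution that preserves $d\vv$ and changes the sign of $\vv\cdot\g$. Hence
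\[
\int[\vv\cdot\g]_+\,f(\w,R_{\g}\vv)\,d\vv=\int[-\vv\cdot\g]_+\,f(\w,\vv)\,d\vv\,.
\]
Averaging over $\g$, adding the refreshment term and integrating against $p(\w)\,d\w$, we get
\begin{equation}
\pi B=\lb\,\pi\,.
\label{event}
\end{equation}

\subsection{One Flight}
Since $[x]_+-[-x]_+=x$, the zero-mean condition~(\ref{mean}) gives
\begin{equation}
\lambda(\z)-\lb(\z)=\vv\cdot\nabla U(\w)\,.
\label{difference}
\end{equation}
Along the segment $\z_r$, $0\leq r\leq s$, the right side integrates to $U(\w)-U(\w-s\vv)$. Therefore
\begin{equation}
p(\w-s\vv)\,\exp\Big(-\int_0^s\lambda(\z_r)\,dr\Big)=p(\w)\,a_s(\z)\,.
\label{survival}
\end{equation}
(If $U$ is not $C^1$, see Supp.\ Material~\ref{rough} for this use of the fundamental theorem of calculus.) Translating $\w\to\w-s\vv$ in $\int h\,F_sf\,d\pi$ and using~(\ref{survival}), we get
\begin{equation}
\big((h\pi)F_s\big)(d\z)=h(\z_s)\,a_s(\z)\,\pi(d\z)\,.
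\label{flight}
\end{equation}
We also have
\begin{equation}
a_t(\z)+\int_0^t\lb(\z_s)\,a_s(\z)\,ds\leq1\,.
\label{one}
\end{equation}
Indeed, for a Poisson process of intensity $s\mapsto\lb(\z_s)$, the two terms are the probabilities of disjoint outcomes: no arrival in $[0,t]$, and a first arrival in $[0,t]$.

\subsection{Induction}
Let $\mu_t^k$ be the part of $\mu_t$ due to runs that reach time $t$ with fewer than $k$ events. Then $\mu^0_t=0$ and $\mu_t^k\uparrow\mu_t$. A run that reaches $t$ has either no event or a last one, at some time $t-s$, so
\begin{equation}
\mu_t^{k+1}=\pi F_t+\int_0^t\mu^k_{t-s}\,B\,F_s\,ds\,.
\label{last}
\end{equation}
Explicitly, by Section~\ref{sampler} the runs whose event times are $t_1<\dots<t_j$ contribute $\pi F_{t_1}BF_{t_2-t_1}\cdots BF_{t-t_j}\,dt_1\cdots dt_j$. Setting $s=t-t_j$, integrating, and summing over $1\leq j\leq k$ gives the integral in~(\ref{last}).

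Suppose that $\mu^k_t\leq\pi$ for all $t$, as is true for $k=0$. Then $\mu^k_{t-s}B\leq\lb\pi$ by~(\ref{event}), so (\ref{last}), (\ref{flight}) and~(\ref{one}) give
\[
\mu_t^{k+1}(d\z)\;\leq\;\Big[a_t(\z)+\int_0^t\lb(\z_s)\,a_s(\z)\,ds\Big]\,\pi(d\z)\;\leq\;\pi(d\z)\,.
\]
Thus $\mu_t^k\leq\pi$ for all $k$, and $\mu_t\leq\pi$. If the sampler is non-explosive, $\pi-\mu_t$ is a non-negative measure of total mass zero, so $\mu_t=\pi$. This proves Theorem~1. \hfill$\square$

\section{Proof of the Non-Explosion Criterion}
\label{explosion}
A run can fail to reach time $t$ in two ways: it has infinitely many events in $[0,t]$, or the arrivals of some flight have no earliest element. We exclude both under the hypothesis of Corollary~2. Note that $\lambda$ and $\lb$ are locally integrable, being at most $E_{\w}\|\g\|+\lambda_{\rm ref}$.

By~(\ref{main}) and~(\ref{event}), the expected number of events in $[0,t]$ that leave the particle in a set $A$ is
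\begin{equation}
\int_0^t(\mu_sB)(A)\,ds\leq t\int_A\lb\,d\pi\,.
\label{count}
\end{equation}
Since $p$ is continuous, this is finite for $A=\{\|\w\|\leq M\}$, for every integer $M$. All the events in $[0,t]$ occur within distance $t$ of the starting point, so almost surely they are finite in number.

Next, for all integers $M,L\geq 1$,
\[
\int_{\|\w\|\leq M}\int_0^L\lambda(\w+s\vv,\vv)\,ds\,d\w\,d\vv\leq L\int_{\|\w\|\leq M+L}\lambda(\w,\vv)\,d\w\,d\vv<\infty\,.
\]
Hence, outside a $\pi$-null set $A_0$ of states, the rate is locally integrable along the ray, and the flight either has a first arrival or lasts forever. Almost surely the initial state is not in $A_0$ and, by~(\ref{count}), no event leads into $A_0$. The sampler is thus non-explosive, and Theorem~1 gives invariance. \hfill$\square$

\section{Potentials without a Continuous Gradient}
\label{rough}
The proof of Theorem~1 uses the regularity of $U$ only in~(\ref{survival}), which is needed, for each $s$, at almost every $\z$.

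If $U$ is locally Lipschitz, it is differentiable almost everywhere by Rademacher's theorem, and $\nabla U$ denotes any Borel version of its gradient. By Fubini's theorem, for almost every $\z$ the Lipschitz function $\phi(r)=U(\w-r\vv)$ on $[0,s]$ has derivative $-\vv\cdot\nabla U(\w-r\vv)$ at almost every $r$. It is the integral of this derivative, which gives~(\ref{survival}).

If $U$ is differentiable everywhere, we use a classical fact: if $\phi$ is differentiable on $[0,s]$ and $\phi'$ is bounded on one side by a Lebesgue integrable function, then $\phi'$ is Lebesgue integrable, with integral $\phi(s)-\phi(0)$. This holds because every derivative is Henstock integrable with that integral, and non-negative Henstock integrable functions are Lebesgue integrable \citep[Chapter~9]{gordon1994}. Here $\phi'(r)=\lb(\z_r)-\lambda(\z_r)$, so the fact gives~(\ref{survival}) if either rate is integrable on $[0,s]$. If neither is, both sides of~(\ref{survival}) vanish.

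\end{document}
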